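\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\jac}{\mathrm{J}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Bi-ZOL Stationarity: A Sharp Query-Complexity Threshold\\ at the Bias Floor in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

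\begin{document}
\maketitle

\begin{abstract}
We ask how close to stationarity the partially smoothed hypergradient of Bilevel Zeroth-Order Learning (Bi-ZOL) can be driven when the smoothing radius $\delta$ is prescribed. Jiang and Bolognani control its Frank--Wolfe gap down to a floor of at most $DC\delta$, where $D$ is the diameter of the feasible set and $C$ is a bias constant. We show that the true floor in high dimension is $RC\delta$, where $R$ is the circumradius. The unmodified Bi-ZOL method approaches this floor at a polynomial rate in expectation. Conversely, for every $\eta\in(0,1)$, every convex body of sufficiently large dimension $n$, and every sufficiently small $\delta$, any randomized algorithm needs $(R/\delta)^{\Omega_\eta(n)}$ response queries in the worst case to reach the gap $(1-\eta)RC\delta$. Thus, for a target gap $\epsilon=\kappa RC\delta$ with $n$ large and $\epsilon$ small, the complexity is $O(n^{3/2}\epsilon^{-5})$ for each fixed $\kappa>1$ and $\epsilon^{-\Theta(n)}$ for each fixed $\kappa<1$. The lower bound extends to piecewise affine responses and to projections onto an unknown convex set. On the Euclidean ball, a bound of $2^{\Omega_\eta(n)}$ holds at the same threshold even when the hyperobjective is a strongly convex quadratic known in advance.
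\end{abstract}

\section{Introduction}

An operator who steers a group of agents through prices or incentives usually knows its own cost $\varphi(x,y)$, but can learn the reaction $y(x)$ to a signal $x$ only by trying it. Constraints on the agents make this reaction nonsmooth, so zeroth-order methods average over a ball of some radius $\delta$. The resulting stationarity certificates have two parameters, the radius $\delta$ and the tolerance $\epsilon$.

If the whole hyperobjective $\varphi(x,y(x))$ is averaged, the two parameters can be chosen independently, at a cost polynomial in $n$, $1/\delta$ and $1/\epsilon$ \cite{Lin2022,Liu2024}. Jiang and Bolognani \cite{BiZOL} proposed to average only the response Jacobian and to evaluate the known partial derivatives of $\varphi$ at the true response. Their Bi-ZOL direction follows the bilevel chain rule closely, but it need not be the gradient of any function. Its convergence bound contains a term proportional to $\delta$ that decreases with neither the horizon nor the batch size. The complexity $O(n^{3/2}\epsilon^{-5})$ in \cite{BiZOL} is therefore obtained by tying $\delta$ to $\epsilon$. This leaves open whether the floor belongs to the analysis, to the algorithm, or to the certificate itself.

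Two lines of work bear on this question. The first concerns vector fields without a potential. Hirsch, Papadimitriou and Vavasis \cite{HPV1989} proved that approximate Brouwer fixed points require exponentially many queries. Their result has been extended to randomized algorithms \cite{ChenTeng2007}, to the Euclidean norm \cite{Rubinstein2016}, and recently to min-max optimization \cite{Bernasconi2026}. These bounds apply when the tolerance is a sufficiently small fraction of the size of the field, so they do not locate a threshold.

The second line is performative prediction, where gradients are also evaluated at an observed reaction. Li and Wai \cite{LiWai2024} prove convergence up to a bias floor for nonconvex losses. Closest in spirit to our work, Anagnostides et al.\ \cite{Anagnostides2026} show that performative stability becomes intractable just beyond the contractive regime, and they determine the width of the transition up to a constant factor. Their fields contain no sensitivity term and no smoothing. The lower bounds of Kornowski and Shamir \cite{KS2022} for nonsmooth optimization concern a different target, namely proximity to an approximate Clarke stationary point.

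We show that the floor belongs to the certificate, and we compute it. Let $D$ and $R$ be the diameter and circumradius of the feasible set, and let $C$ be the bias constant defined in \eqref{eq:C}. The paper makes three contributions.
\begin{itemize}
\item We lower the floor of the unmodified Bi-ZOL method from $DC\delta$ to $RC\delta$ (Theorem~\ref{thm:upper}). The gain is a factor between $\sqrt2$ and $2$, and it equals $2$ for boxes and balls.

\item Our main result is that this constant is optimal in high dimension, for every shape of the feasible set. For fixed $\eta$, large $n$ and small $\delta$, reaching $(1-\eta)RC\delta$ takes $(R/\delta)^{\Omega_\eta(n)}$ queries in the worst case (Theorem~\ref{thm:lower}). As $\delta\downarrow0$, exhaustive search matches this up to the constant in the exponent (Corollary~\ref{cor:dichotomy}). The bound persists for piecewise affine responses and for projections onto an unknown convex set (Corollary~\ref{cor:structured}).

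\item We show that partial smoothing can create this difficulty on its own. On the Euclidean ball, again for large $n$ and small $\delta$, going below the same threshold takes $2^{\Omega_\eta(n)}$ queries even when the hyperobjective is a known strongly convex quadratic (Theorem~\ref{thm:convex}). The bilevel problem itself then needs no queries at all.
\end{itemize}

Section~\ref{sec:problem} specifies the model. Section~\ref{sec:geometry} constructs the hard responses, and Section~\ref{sec:complexity} derives the complexity bounds. Section~\ref{sec:conclusions} discusses their scope. The longer proofs appear in the appendices.

\subsection{Notation and Preliminaries}

\subsubsection*{Notation}
Norms are Euclidean for vectors and spectral for matrices. We write $\B_n$ for the closed unit ball, $\jac F$ for the Jacobian of $F$, $\Lip(F)$ for its Lipschitz constant, $\Pi_\Y$ for the projection onto $\Y$, and $t_+=\max\{t,0\}$. The random vector $\xi$ is always uniform on $\B_n$. We fix a $C^\infty$ step function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$.

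\subsubsection*{Convex geometry}
A convex body $\X\subset\R^n$ is a compact convex set with nonempty interior. Its circumradius $R$ is the radius of the smallest ball containing it, and its inradius $r_0$ is the radius of a largest ball contained in it. The center of the smallest enclosing ball lies in the convex hull of the points of $\X$ on the boundary of that ball. Jung's theorem gives $D/2\le R\le D/\sqrt2$, and $R=D/2$ when $\X$ is centrally symmetric.

\section{Problem Formulation}
\label{sec:problem}

Following \cite{BiZOL}, we consider
\[
\min_{x\in\X}\ \tilde\varphi(x)\coloneqq\varphi(x,y(x)),
\qquad
y(x)=\arg\min_{z\in\Y}f(x,z)\in\R^m,
\]
where $\X\subset\R^n$ is a convex body. An algorithm knows $\X$, $\varphi$, the radius $\delta$, and the constants below. It may query $y$ adaptively on $\K\coloneqq\X+\bar\delta\B_n$, where $0<\delta\le\bar\delta\le R$, and it outputs a point of $\X$. Answers are exact, and randomization and computation are free.

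\begin{assumption}[Lipschitz response]
\label{ass:response}
The response is single-valued and locally Lipschitz on a neighborhood of $\K$, and it is $L_y$-Lipschitz on $\K$.
\end{assumption}

\begin{assumption}[Smooth upper level]
\label{ass:upper}
The objective $\varphi$ is $C^1$. For $x,x'\in\K$, $y,y'\in\conv y(\K)$ and $i=1,2$,
\[
\|\nabla_i\varphi(x,y)-\nabla_i\varphi(x',y')\|\le L_{ix}\|x-x'\|+L_{iy}\|y-y'\|,
\qquad
\|\nabla_2\varphi(x,y)\|\le M_y .
\]
\end{assumption}

Every map that satisfies Assumption~\ref{ass:response} is the response of a strongly convex lower level: take $f(x,z)=\frac12\|z-y(x)\|^2$ and let $\Y$ be a large ball. We may therefore specify instances through $y$ directly. The bias constant is
\begin{equation}
\label{eq:C}
C\coloneqq(L_{1y}+L_yL_{2y})L_y .
\end{equation}

\begin{definition}[Bi-ZOL certificate \cite{BiZOL}]
With $y_\delta(x)\coloneqq\E\,y(x+\delta\xi)$, let
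\[
g_\delta(x)\coloneqq\nabla_1\varphi(x,y(x))+\jac y_\delta(x)^\top\nabla_2\varphi(x,y(x)),
\qquad
\G_\delta(x)\coloneqq\max_{z\in\X}\ip{x-z}{g_\delta(x)} .
\]
A point $x\in\X$ is $(\delta,\epsilon)$-Bi-ZOL stationary if $\G_\delta(x)\le\epsilon$.
\end{definition}

A continuous field on a compact convex set has a point of zero gap \cite{HS1966}. Since $g_\delta$ is continuous, stationary points exist for every $\epsilon\ge0$, and the only issue is the cost of finding one.

\section{Geometry of the Hard Responses}
\label{sec:geometry}

Throughout this section, $R=1$ and $0<\eta\le1/100$.

To see the idea, suppose that $\X$ is a ball centered at the origin and that $g_\delta$ could equal $\delta$ times the sign of $x_1$ in the first coordinate. Then every point with $x_1\ne0$ would have gap at least $\delta$. A continuous field must pass between the two signs, and bisection would normally find the crossing. We use further coordinates to make the field large at every crossing point that an algorithm can find. The construction has three ingredients: directions that realize the circumradius, a peak that ball averaging almost erases, and a switch that hides the crossing.

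\subsection{Directions and Peaks}

The first lemma uses Maurey's sampling argument \cite{Pisier1981}.

\begin{lemma}[Balanced directions]
\label{lem:star}
After a translation of $\X$, we have $\eta r_0\B_n\subseteq\X$, and there are $q_1,\dots,q_k\in\X$ with
\[
k\le\lceil\eta^{-2}\rceil,\qquad \sum_jq_j=0,\qquad \|q_j\|\ge1-2\eta .
\]
If $\X$ is centrally symmetric, one can take $k=2$.
\end{lemma}

\begin{proof}
The circumcenter $o$ is the mean of a distribution on $\{z\in\X:\|z-o\|=1\}$. The average $\bar z$ of $k=\lceil\eta^{-2}\rceil$ independent samples $z_j$ satisfies $\E\|\bar z-o\|^2=1/k$. Fix samples with $\|\bar z-o\|\le\eta$. In the symmetric case, use two antipodal points instead. Let $o'$ be the center of a largest inscribed ball, and move the origin to $(1-\eta)\bar z+\eta o'$. Convexity gives the inclusion. The feasible point $(1-\eta)z_j+\eta o'$ becomes $q_j=(1-\eta)(z_j-\bar z)$, whose norm is at least $(1-\eta)^2$.
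\end{proof}

For $v\in\R^N$, define the peak
\[
Z_0(v)\coloneqq\int_{\|v\|}^\infty\Bigl(\min\Bigl\{1,\frac t\eta,\frac{1-\eta-t}{\eta}\Bigr\}\Bigr)_+dt .
\]
It is $1$-Lipschitz, its gradient is $1/\eta$-Lipschitz, it vanishes for $\|v\|\ge1-\eta$, and its maximum is $Z_0(0)=1-2\eta$. Let $\xi_v$ denote the last $N$ coordinates of $\xi$. For a function $F$ on $\R^N$, write $\bar F(v)\coloneqq\E F(v+\xi_v)$.

\begin{lemma}[Averaging erases the peak]
\label{lem:peak}
If $n-N+3\le\eta^3n/100$, then for every $v\in\R^N$,
\[
\Pr\bigl(\|v+\xi_v\|\le1-\eta\bigr)\le\frac{\eta^2}{100},
\qquad
\|\nabla\bar Z_0(v)\|\le\frac{\eta}{100}\min\{\|v\|,1\}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto an $(N-1)$-dimensional subspace of $\R^N$ orthogonal to $v$. The event implies $1-\|\Pi\xi_v\|^2\ge\eta$. This nonnegative variable has mean $(n-N+3)/(n+2)$, so Markov's inequality gives the first bound. The first and second derivatives of $Z_0$ at $v+\xi_v$ vanish outside the event. Hence $\nabla\bar Z_0$ is bounded by $\eta^2/100$ and is $\eta/100$-Lipschitz. It vanishes at the origin by symmetry.
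\end{proof}

\subsection{A Switch with a Hidden Crossing}

Let $K_0\coloneqq600$ and $h_0\coloneqq200^{-4}$. Given functions $H$ and $s$ of $(\lambda,u)\in\R\times\R^{d+1}$ and a number $h>0$, call a point \emph{undecided} if
\[
0<s(\lambda,u)<1
\qquad\text{and}\qquad
\|u+\nabla_uH(\lambda,u)\|<h/10 .
\]

\begin{proposition}[Hidden switch]
\label{prop:switch}
There is an absolute constant $K$ such that, for all $d\ge8$ and $0<h\le h_0$, there is a random pair of $C^1$ functions $H:\R^{d+2}\to[-K,K]$ and $s:\R^{d+2}\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] If $\|(\lambda,u)\|\ge K_0$, then $H=0$ and $s=\chi(\lambda)$.
\item[(ii)] The gradients of $H$ and $s$ are bounded by $K/h$ and are $K/h^2$-Lipschitz.
\item[(iii)] A randomized algorithm that queries $(H,\nabla H,s)$ at no more than $h^{-d/8}$ points queries an undecided point with probability at most $h$.
\end{enumerate}
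\end{proposition}

\begin{proof}
See Appendix~\ref{app:switch}.
\end{proof}

The function $H$ cuts a narrow valley into $\frac12\|u\|^2$ along a long random helix, and the crossing is moved to the far end of the valley. Hiding a solution at the end of a path or valley goes back to \cite{HPV1989,Vavasis1993}, and the use of well-separated nodes in the Euclidean norm to \cite{Rubinstein2016}. The argument that each query reveals one more random piece is in the style of \cite{Carmon2020}.

\subsection{The Hard Response}

Translate $\X$ as in Lemma~\ref{lem:star}, so that $\X\subseteq2\B_n$ and $\K\subseteq3\B_n$. Put $\nu_j\coloneqq q_j/\|q_j\|$ and
\[
d\coloneqq\Bigl\lfloor\frac{\eta^3n}{200k}\Bigr\rfloor,
\qquad
h\coloneqq\delta^{1/20}.
\]
Split $x=(a,u,v)$ orthogonally, with $a\in E\coloneqq\operatorname{span}\{q_j\}$, $u=(u_1,\dots,u_k)\in(\R^{d+1})^k$, and $v\in\R^N$. For $n$ large in terms of $\eta$, we have $d\ge8$ and Lemma~\ref{lem:peak} applies.

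Draw one pair $(H,s)$ from Proposition~\ref{prop:switch} and use it once for each direction:
\[
X_j\coloneqq\Bigl(K_0\bigl(2\ip a{\nu_j}/\eta-1\bigr),\ h^{-12}u_j\Bigr),
\qquad s_j\coloneqq s(X_j),
\]
\[
V(a,u)\coloneqq\sum_{j=1}^k s_j\prod_{i<j}(1-s_i)\,\nu_j,
\qquad
P(a,u)\coloneqq h^{24}\sum_{j=1}^kH(X_j).
\]
By property (i), $s_j=1$ when $\ip a{\nu_j}\le0$, and $s_j=0$ when $\ip a{\nu_j}\ge\eta$. Because $\sum_jq_j=0$, at least one $s_j$ equals $1$. Hence $V$ is a convex combination of the $\nu_j$, and
\begin{equation}
\label{eq:select}
s_1,\dots,s_k\in\{0,1\}
\quad\Longrightarrow\quad
V=\nu_j\ \text{ for some $j$ with }\ \ip a{\nu_j}<\eta .
\end{equation}

Finally, let $Z\coloneqq Z_0-\bar Z_0(0)$ and $U(v)\coloneqq\sqrt{1+\|v\|^2}$. The response takes values in $E$, and the instance is
\begin{equation}
\label{eq:instance}
\begin{aligned}
y(x)&\coloneqq-\delta Z(v/\delta)\,V(a,u)
+\eta\Bigl[\tfrac12\|u\|^2+P(a,u)+\delta U(v/\delta)\Bigr]\nu_1,\\
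\varphi(x,y)&\coloneqq\ip{a+4\nu_1}{y}.
\end{aligned}
\end{equation}
The bilinear term of $\varphi$ copies the response into the field, as in \cite{Anagnostides2026}. The first term of $y$ thus enters $\nabla_1\varphi$ at full strength, while averaging removes nearly all of it from $\jac y_\delta$. The second term makes the gap large unless $v$ is near the top of the peak and each switch is nearly stationary in $u$.

\begin{proposition}[Gap of the hard response]
\label{prop:gap}
There are $c_\eta>0$ and $n_\eta$ such that, if $n\ge n_\eta$ and $\delta\le c_\eta r_0^4$, every realization of \eqref{eq:instance} has the following properties.
\begin{enumerate}
\item[(i)] On $3\B_n$, we have $\|y\|\le1/2$, and $x\mapsto(y(x),a)$ is $(1+5\eta)$-Lipschitz.
\item[(ii)] If $x\in\X$ and none of $X_1,\dots,X_k$ is undecided, then $\G_\delta(x)>(1-20\eta)\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
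See Appendix~\ref{app:gap}.
\end{proof}

\section{Response-Oracle Complexity}
\label{sec:complexity}

\subsection{Convergence above the threshold}

Bi-ZOL \cite{BiZOL} starts from $x_0\in\X$ and uses a stepsize $\gamma\in(0,1]$. At iteration $i$, it draws $B$ independent uniform unit vectors $e_b$ and forms
\[
\widehat g_i=\nabla_1\varphi(x_i,y(x_i))+\frac{n}{2\delta B}\sum_{b=1}^B
\ip{y(x_i+\delta e_b)-y(x_i-\delta e_b)}{\nabla_2\varphi(x_i,y(x_i))}\,e_b .
\]
It then picks $z_i\in\arg\min_{z\in\X}\ip{\widehat g_i}z$ and sets $x_{i+1}=x_i+\gamma(z_i-x_i)$.

We use three facts from \cite[Lemmas 1--3]{BiZOL}. Let $\bar\varphi_\delta(x)\coloneqq\varphi(x,y_\delta(x))$. Under Assumptions~\ref{ass:response} and~\ref{ass:upper}, on $\X$,
\begin{equation}
\label{eq:facts}
\Lip(\nabla\bar\varphi_\delta)\le L_\delta,
\qquad
\|\nabla\bar\varphi_\delta-g_\delta\|\le C\delta,
\qquad
\E\|\widehat g_i-g_\delta(x_i)\|^2\le\sigma^2/B .
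\end{equation}
Here $\sigma^2=16\sqrt{2\pi}\,nM_y^2L_y^2$ and $L_\delta=L_{1x}+L_yL_{2x}+C+cM_yL_y\sqrt n/\delta$, with $c$ an absolute constant.

\begin{theorem}[Bi-ZOL attains the circumradius floor]
\label{thm:upper}
Let Assumptions~\ref{ass:response} and~\ref{ass:upper} hold, and put $\Delta_\delta\coloneqq\bar\varphi_\delta(x_0)-\min_\X\bar\varphi_\delta$. The Bi-ZOL iterates satisfy
\[
\frac1T\sum_{i=0}^{T-1}\E\,\G_\delta(x_i)
\le RC\delta+\frac{\Delta_\delta+RC\delta/2}{\gamma T}
+\frac{(L_\delta+C\delta/R)D^2\gamma}{2}+\frac{D\sigma}{\sqrt B}.
\]
\end{theorem}

\begin{proof}
We run the descent argument of \cite[Theorem 1]{BiZOL} on the modified potential
\[
\Psi(x)\coloneqq\bar\varphi_\delta(x)+\frac{C\delta}{2R}\|x-o\|^2,
\]
where $o$ is the circumcenter. For $x,z\in\X$, expanding $\|z-o\|^2\le R^2$ gives $2\ip{z-x}{x-o}\le R^2-\|z-x\|^2$. Therefore
\[
\|z-x\|+\frac{\ip{z-x}{x-o}}R\le\|z-x\|-\frac{\|z-x\|^2}{2R}+\frac R2\le R .
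\]
Together with \eqref{eq:facts} and the optimality of $z_i$ for $\widehat g_i$, this yields
\[
\ip{\nabla\Psi(x_i)}{z_i-x_i}
\le\ip{g_\delta(x_i)}{z_i-x_i}+RC\delta
\le-\G_\delta(x_i)+D\|\widehat g_i-g_\delta(x_i)\|+RC\delta .
\]
By smoothness, $\Psi(x_{i+1})-\Psi(x_i)$ is at most $\gamma$ times the right-hand side plus $(L_\delta+C\delta/R)D^2\gamma^2/2$. Take expectations, sum over $i$, and use $\Psi(x_0)-\min_\X\Psi\le\Delta_\delta+RC\delta/2$.
\end{proof}

In \cite{BiZOL}, the bias constant has $\sup_\X\|\jac y_\delta\|\le L_y$ in place of the inner factor $L_y$ in \eqref{eq:C}. The proof above works with that smaller constant as well. The lower bounds below hold for the larger constant $C$.

\subsection{Lower bound below the threshold}

\begin{theorem}[The circumradius floor is optimal]
\label{thm:lower}
For every $\eta\in(0,1)$, there are $c_\eta>0$ and $n_\eta$ with the following property. Let $\X\subset\R^n$ be any convex body with $n\ge n_\eta$, and let $L_y,L_{1y},L_{2y}\ge0$ be such that $C>0$. Put
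\[
L_{1x}=0,\qquad L_{2x}=L_{1y},\qquad M_y=8R(L_{1y}+L_yL_{2y}).
\]
There is a quadratic objective $\varphi$, with response dimension $m=O(\eta^{-2})$, such that for every $\delta\le c_\eta r_0^4/R^3$ and every randomized algorithm making at most
\[
(R/\delta)^{c_\eta n}
\]
queries, some response satisfying Assumptions~\ref{ass:response} and~\ref{ass:upper} with these constants forces the output $\hat x$ to obey
\[
\Pr\bigl[\G_\delta(\hat x)>(1-\eta)RC\delta\bigr]\ge1-\eta .
\]
If $\X$ is centrally symmetric, one can take $m=2$. If in addition $L_{2y}=0$, one can take $m=1$.
\end{theorem}

\begin{proof}
It suffices to prove the claim for $\eta\le1/100$ with the gap $(1-30\eta)RC\delta$, and then to rescale $\eta$. We may assume $R=1$. Indeed, passing from $(\X,y,\varphi,\delta)$ to $(R\X,\,Ry(\cdot/R),\,R^2\varphi(\cdot/R,\cdot/R),\,R\delta)$ preserves the Lipschitz constants, multiplies $M_y$ by $R$, and multiplies gaps by $R^2$.

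Let $L\coloneqq L_y/(1+5\eta)$ and $\ell\coloneqq L_{1y}+LL_{2y}$. With $y$ from \eqref{eq:instance}, use the response and objective
\[
(y',y'')\coloneqq L\,(y(x),a)\in E\times E,
\qquad
\varphi(x,y',y'')\coloneqq\ip{L_{1y}a+L_{2y}y''+4\ell\nu_1}{y'} .
\]
When $L_{2y}=0$, omit $y''$. The claims on $m$ follow because $\dim E\le k-1$. By Proposition~\ref{prop:gap}(i), the response is $L_y$-Lipschitz on $\K$. The partial gradients are
\[
\nabla_1\varphi=(L_{1y}y',0,0),
\qquad
\nabla_2\varphi=(L_{1y}a+L_{2y}y''+4\ell\nu_1,\ L_{2y}y').
\]
They have the required Lipschitz constants, and $\|\nabla_2\varphi\|\le8\ell\le M_y$. Averaging leaves the linear map $y''$ unchanged, so the Bi-ZOL direction is
\[
\ell L\,\bigl[(y(x),0,0)+\jac y_\delta(x)^\top(a+4\nu_1)\bigr].
\]
This is $\ell L$ times the direction of \eqref{eq:instance}, and $\ell L\ge(1-10\eta)C$. By Proposition~\ref{prop:gap}(ii), the gap exceeds $(1-30\eta)C\delta$ unless some $X_j$ is undecided.

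A response query anywhere in $\R^n$ can be answered with $k$ queries to the switch. Make $k$ further queries at the points $X_j$ of the output. An algorithm with $Q$ response queries thus makes $k(Q+1)$ switch queries. If $Q\le\delta^{-c_\eta n}$ and $c_\eta$ is small enough, this number is at most $\delta^{-d/160}=h^{-d/8}$. By Proposition~\ref{prop:switch}(iii), some $X_j$ of the output is undecided with probability at most $h\le\eta$. Averaging over $(H,s)$ gives a fixed response for which the same bound holds.
\end{proof}

The complexity bound of \cite[Corollary 1]{BiZOL} takes $\delta$ proportional to $\epsilon$. The next result shows that the constant of proportionality decides whether the certificate is tractable.

\begin{corollary}[Complexity dichotomy]
\label{cor:dichotomy}
Fix $\kappa>0$, and consider the task of returning $\hat x$ with $\E\,\G_\delta(\hat x)\le\epsilon$, where $\epsilon=\kappa RC\delta$ is sufficiently small.
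\begin{enumerate}
\item[(i)] If $\kappa>1$, Bi-ZOL does this with $O(n^{3/2}\epsilon^{-5})$ queries. The hidden factor depends on $\kappa$, $R$, the constants in the assumptions, and a bound on $\Delta_\delta$.
\item[(ii)] If $\kappa<1$ and $n\ge n_\kappa$, the optimal worst-case number of queries, over instances on $\X$ with the constants of Theorem~\ref{thm:lower}, lies between $\epsilon^{-c_\kappa n}$ and $\epsilon^{-3n}$. Here $c_\kappa>0$ and $n_\kappa$ depend only on $\kappa$, while the range of $\epsilon$ also depends on $\X$ and the constants.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:upper} with $B=\Theta(n\epsilon^{-2})$, $\gamma=\Theta(\epsilon^2/\sqrt n)$ and $T=\Theta(\sqrt n\epsilon^{-3})$, and return a uniformly random iterate. The lower bound in (ii) follows from Theorem~\ref{thm:lower} with $(1-\eta)^2>\kappa$, since gaps are nonnegative.

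For the upper bound in (ii), query an $\alpha$-net of $\K$ of size at most $(1+4R/\alpha)^n$. Extend the data by Kirszbraun's theorem and project onto the convex hull of the observed values. This gives an $L_y$-Lipschitz map within $2L_y\alpha$ of $y$. We have $\jac y_\delta(x)=\frac n\delta\E[y(x+\delta e)e^\top]$ for a uniform unit vector $e$. Hence the two Bi-ZOL directions differ by at most $2\alpha(C+nM_yL_y/\delta)$. Return a point of zero gap for the interpolant. A mesh $\alpha=\Theta(\epsilon^2/n)$ suffices, and the net has at most $\epsilon^{-3n}$ points for small $\epsilon$.
\end{proof}

The hard instances have $|\bar\varphi_\delta|\le7R^2C$ on $\X$. Part (i) therefore applies to them with a hidden factor independent of $n$ and $\epsilon$.

\subsection{Structured responses and strongly convex hyperobjectives}

Piecewise affine responses and projection responses are the two main model classes in \cite{BiZOL}. Neither class has a lower threshold.

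\begin{corollary}[Structured responses]
\label{cor:structured}
Theorem~\ref{thm:lower} remains true under either of the following restrictions.
\begin{enumerate}
\item[(i)] The response is continuous and piecewise affine on $\K$, with finitely many pieces.
\item[(ii)] The response is $\Pi_\Y(y_0+Ax)$, where $y_0$ and $A$ are known and $\Y$ is an unknown compact convex set. In this case the response dimension increases by $n+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:structured}.
\end{proof}

The hyperobjectives used so far are nonconvex. With more response coordinates, the threshold survives even when the bilevel problem is trivial.

\begin{theorem}[Known strongly convex hyperobjective]
\label{thm:convex}
For every $\eta\in(0,1)$, there are $c_\eta>0$ and $n_\eta$ with the following property. Let $\X=\B_n$ with $n\ge n_\eta$. There are a quadratic objective $\varphi$ with $m\le n$ and a positive definite quadratic form $F$, whose condition number depends only on $\eta$, such that for every $\delta\le c_\eta$ and every randomized algorithm making at most $2^{c_\eta n}$ queries, some response has these properties.
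\begin{enumerate}
\item[(i)] Assumptions~\ref{ass:response} and~\ref{ass:upper} hold with $L_y=L_{1y}=L_{2x}=1$, $L_{2y}=0$, and $L_{1x},M_y=O(1/\eta)$. In particular, $RC\delta=\delta$.
\item[(ii)] The hyperobjective $\tilde\varphi$ equals $F$ identically.
\item[(iii)] The output satisfies $\G_\delta(\hat x)>(1-\eta)\delta$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}[Separation from full smoothing]
In Theorem~\ref{thm:convex}, the origin is the unique minimizer of the bilevel problem. It is exactly stationary for $\tilde\varphi$ and for the fully smoothed hyperobjective $\E\,\tilde\varphi(\cdot+\delta\xi)$. The Clarke and full-smoothing certificates are thus available with no queries, while the Bi-ZOL certificate below its floor costs exponentially many.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

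In high dimension and at a small prescribed radius $\delta$, the worst-case threshold for Bi-ZOL stationarity is $RC\delta$. The original algorithm already attains it. The floor in its original analysis can therefore be improved by the factor $D/R$, and any further constant-factor improvement costs exponentially many queries, whatever the algorithm.

A user who is free to shrink $\delta$ can still reach any tolerance $\epsilon$, and our results identify $\epsilon/(RC)$ as the critical radius. We have not optimized $c_\eta$ or $n_\eta$, and we make no claim that the exponent $5$ above the threshold is optimal. The hard responses have exponentially long descriptions, so the lower bounds do not cover succinct models such as the box-constrained follower in the experiments of \cite{BiZOL}.

\appendices

\section{Proofs for the Hard Responses}

\subsection{Proof of Proposition~\ref{prop:switch}}
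\label{app:switch}

Write $u=(p,w)\in\R\times\R^d$. Put $Q\coloneqq\lfloor h^{-d/8}\rfloor$ and $\Lambda\coloneqq Q+20\le2h^{-d/8}$.

\subsubsection*{The helix}
Let $\Gamma$ be the unit-speed curve in the $(\lambda,p)$-plane with $\Gamma(t)=(0,t)$ for $t\le300$ and signed curvature $(1-\chi(t-300))/100$. For $t\ge301$, it runs around a circle of radius $100$. For $t\ge300$, it therefore stays within distance $201$ of $(0,300)$. In particular, its second coordinate is at least $10$ whenever $t\ge10$. Let $\mathbf n(t)$ be the unit normal that equals $(1,0)$ on the straight part.

Set $\pi_j=0$ for integers $j\le10$, and draw $\pi_{11},\dots,\pi_\Lambda$ independently and uniformly from $\frac1{10}\B_d$. Let $I_j$ be the segment $[\pi_j,\pi_{j+1}]$, and define
\[
\pi(t)\coloneqq\chi(t-j)\pi_j+(1-\chi(t-j))\pi_{j+1},
\qquad j\le t\le j+1\le\Lambda .
\]
This path is smooth, $\|\pi'\|\le2/5$, and $\|\pi''\|$ is bounded by an absolute constant. Call it \emph{separated} if $\dist(I_i,I_j)>8h$ whenever $10\le i\le j-2$. The distribution in the proposition is conditioned on this event.

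For a separated path, consider
\[
\Phi(t,\rho,\omega)\coloneqq\bigl(\Gamma(t)+\rho\,\mathbf n(t),\ \pi(t)+h\omega\bigr),
\qquad t<\Lambda,\quad|\rho|<4,\quad\|\omega\|<4 .
\]
We claim that $\Phi$ is injective. This is clear for fixed $t$. Suppose that parameters with $t_1<t_2$ have the same image, with planar part $z$. The function $t\mapsto\ip{z-\Gamma(t)}{\Gamma'(t)}$ vanishes at $t_1$ and $t_2$. On $[t_1,t_1+50]$, its derivative is at most $-1+54/100<0$. Hence $t_2>t_1+50$. Also $t_2>300$, because $\Gamma$ is straight until then. Now $\|\pi(t_1)-\pi(t_2)\|<8h$ contradicts separation.

By the curvature bound, $\Phi$ is also a local diffeomorphism. So $(t,\rho,\omega)$ are coordinates on its open image, which we call the tube. Locally, $t$ and $\rho$ depend only on $(\lambda,p)$. Their first and second derivatives are bounded by an absolute constant, and $\|\nabla t\|\le(1-4/100)^{-1}\le5/4$. The first and second derivatives of $\omega=(w-\pi(t))/h$ are at most an absolute constant times $1/h$.

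\subsubsection*{The functions}
On the tube, define
\begin{align*}
H&\coloneqq-\tfrac12(p+1)_+^2\;\chi(t-\Lambda+3)\,\chi(|\rho|-1)\,(1-\|\omega\|^2)_+^2,\\
\Xi&\coloneqq\chi(t-\Lambda+2)\,\chi(|\rho|-2)\,\chi(\|\omega\|-2),\\
s&\coloneqq(1-\Xi)\chi(\lambda)+\Xi\chi(\rho).
\end{align*}
Off the tube, set $H=\Xi=0$ and $s=\chi(\lambda)$. On the straight part, $t=p$ and $\rho=\lambda$. Hence $H$ and $s-\chi(\lambda)$ vanish outside the image of
\[
\{-1\le t\le\Lambda-1,\ |\rho|\le3,\ \|\omega\|\le3\}.
\]
This image is a compact subset of the tube and lies in the open ball of radius $K_0$. Properties (i) and (ii) follow from this and the derivative bounds above.

\subsubsection*{Undecided points lie at the end}
We show that every undecided point lies in the tube and has $t\ge\Lambda-3$. Suppose that some undecided point does not.

\emph{Case 1: $\Xi<1$.} The point is off the tube, or has $|\rho|>2$, or has $\|\omega\|>2$. In each case $H$ vanishes nearby, so $\|u\|<h/10$. Tube points with $t\ge10$ have $p\ge6$. The point is therefore off the tube or on its straight part, and in both cases $s=\chi(\lambda)$. It follows that $0<\lambda<1$. But then the point equals $\Phi(p,\lambda,w/h)$, where $\Xi=1$, a contradiction.

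\emph{Case 2: $\Xi=1$.} Here $s=\chi(\rho)$, so $0<\rho<1$. Put $\zeta\coloneqq(1-\|\omega\|^2)_+$. Near the point, $H=-\frac12(p+1)_+^2\zeta^2$, and hence
\begin{equation}
\label{eq:dH}
\nabla_wH=\frac{2(p+1)_+^2\zeta}{h}\,\omega,
\qquad
\partial_pH=-(p+1)_+\zeta^2-\ip{\nabla_wH}{\pi'(t)}\,\partial_pt .
\end{equation}

If $t\le10$, then $\pi(t)=\pi'(t)=0$, $p=t$, and $w=h\omega$. Since $\nabla_wH$ is a nonnegative multiple of $\omega$, the bound $\|w+\nabla_wH\|<h/10$ gives $\|\omega\|<1/10$ and $\zeta^2>0.98$. Then $p+\partial_pH\le-1+0.02(p+1)_+<-1/2$, a contradiction.

If $t>10$, then $p\ge9$ and $\|\nabla_wH\|\le\|w\|+h/10\le1/5$. The last term in \eqref{eq:dH} has magnitude at most $\frac15\cdot\frac25\cdot\frac54=\frac1{10}$. Thus $|p-(p+1)\zeta^2|\le1/5$. This implies
\[
\zeta\ge\frac12,
\qquad
2\|\omega\|^2\ge1-\zeta^2\ge\frac{4}{5(p+1)},
\]
and in particular $\|\omega\|\ge1/(p+1)$. Now \eqref{eq:dH} gives $\|\nabla_wH\|\ge(p+1)/h>1/5$, again a contradiction.

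\subsubsection*{The end is hard to reach}
We first work with the unconditioned path. For $j\ge11$ and any fixed point or segment $S$ of length at most $1/5$,
\begin{equation}
\label{eq:hit}
\Pr[\dist(I_j,S)\le8h]\le h^{-2}(200h)^d\le h^{d/2}.
\end{equation}
To see this, cut each segment into $\lceil1/(10h)\rceil\le1/h$ equal parts. On the event in question, the midpoints of some two parts, one from each segment, are within $10h$ of each other. A midpoint on $I_j$ gives weight at least $1/2$ to one endpoint. Conditioned on the other endpoint, it is uniform in a ball of radius at least $1/20$. It thus falls in a given ball of radius $10h$ with probability at most $(200h)^d$. The last inequality in \eqref{eq:hit} uses $h\le h_0$ and $d\ge8$.

Give the algorithm a stronger oracle. At $(\lambda,p,w)$, it returns all triples $(j,\pi_j,\pi_{j+1})$ with $j\ge10$ and $\dist(w,I_j)\le4h$. For a separated path, this list determines $(H,\nabla H,s)$ at the query.

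Fix the random seed of the algorithm. Consider a censored run in which the $i$th answer omits all triples with $j\ge10+i$, letting the algorithm act in a fixed arbitrary way on inconsistent transcripts. In this run, the $i$th query depends only on the nodes $\pi_j$ with $j\le9+i$. It is therefore independent of each $I_j$ with $j\ge10+i$. By \eqref{eq:hit} and a union bound, except with probability
\[
2\Lambda^2h^{d/2}\le8h^{d/4}\le h/2,
\]
the path is separated and no triple is ever omitted. In that event, the censored and true runs coincide. No query then has its $w$-part within $4h$ of a segment $I_j$ with $j\ge\Lambda-3=Q+17$, so no query is undecided. Conditioning on separation raises the failure probability to at most $(h/2)/(1-h/2)\le h$. This proves (iii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

In this proof, $O(\cdot)$ hides factors that depend only on $\eta$. Recall that $\delta=h^{20}$. By taking $c_\eta$ small, we may assume that $h$ is as small as needed in terms of $\eta$, and that $h^5\le\eta r_0$. Proposition~\ref{prop:switch} and the chain rule give
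\begin{equation}
\label{eq:scales}
\begin{gathered}
|P|=O(h^{24}),\quad\|\nabla_aP\|=O(h^{23}),\quad\|\nabla_uP\|=O(h^{11}),\quad\Lip(\nabla_uP)=O(h^{-2}),\\
\|\jac_aV\|=O(h^{-1}),\quad\|\jac_uV\|=O(h^{-13}),\quad\Lip(\jac_aV)=O(h^{-14}),\quad\Lip(\jac_uV)=O(h^{-26}).
\end{gathered}
\end{equation}
We also have $\|V\|\le1$, $|Z|\le1$, $\bar Z(0)=0$, and $Z(0)\ge1-3\eta$. Both $Z$ and $U$ are $1$-Lipschitz.

\subsubsection*{Regularity}
On $3\B_n$, we have $\|y\|\le\delta+10\eta\le1/2$. Moreover, $\|\jac_vy\|\le1+\eta$ and $\|\jac_{(a,u)}y\|\le3\eta+O(h^7)\le4\eta$. Thus
\[
\|y(x)-y(x')\|\le\|v-v'\|+5\eta\|x-x'\|.
\]
Since $a$ and $v$ are orthogonal components of $x$, part (i) follows.

\subsubsection*{The Bi-ZOL direction}
Fix $x\in\X$, write $g=g_\delta(x)=(g_a,g_u,g_v)$, and put
\[
\tilde v\coloneqq v/\delta,\qquad
\tau\coloneqq\min\{\|\tilde v\|,1\},\qquad
b\coloneqq a+4\nu_1,\qquad
\theta\coloneqq\ip b{\nu_1}.
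\]
Then $\|b\|\le6$, $2\le\theta\le6$, and $|\bar Z(\tilde v)|\le\tau$. With $x'=x+\delta\xi$,
\[
g=(y(x),0,0)+\E[\jac y(x')]^\top b .
\]
Replace $\jac V(x')$ and $\nabla_uP(x')$ by their values at $x$, and bound the errors by \eqref{eq:scales}. This gives
\begin{align}
g_a&=y(x)+O(\delta\tau h^{-1}+\delta^2h^{-14}+h^{23})
=y(x)+O(h^{19}\tau+h^{23}),\label{eq:ga}\\
g_u&=\eta\theta(u+\nabla_uP)+O(\delta\tau h^{-13}+\delta^2h^{-26}+\delta h^{-2})
=\eta\theta(u+\nabla_uP)+O(h^7\tau+h^{14}),\label{eq:gu}\\
g_v&=\eta\theta\nabla\bar U(\tilde v)-\E\bigl[\ip b{V(x')}\nabla Z(\tilde v+\xi_v)\bigr].\label{eq:gv}
\end{align}

The function $\bar U$ is radial and convex. On $2\B_N$, we have $\nabla^2U\succeq5^{-3/2}I\succeq I/12$. Hence $\|\nabla\bar U(\tilde v)\|\ge\tau/12$. Using $V(x')=V(x)+O(h^7)$ and Lemma~\ref{lem:peak}, we obtain
\begin{equation}
\label{eq:gvnorm}
\|g_v\|\ge\frac{\eta\tau}6-\frac{6\eta\tau}{100}-O(h^7)\ge\frac{\eta\tau}{10}-O(h^7).
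\end{equation}

\subsubsection*{The radial component}
Convexity and Jensen's inequality give
\[
\ip{\tilde v}{\nabla\bar U(\tilde v)}\ge\bar U(\tilde v)-\bar U(0)\ge U(\tilde v)-\sqrt2 .
\]
The expectation in \eqref{eq:gv} vanishes for $\|\tilde v\|\ge2$, and its norm is always at most $6\eta^2/100$. Together with \eqref{eq:ga}, \eqref{eq:gu} and $\|a\|\le2$, this yields
\begin{align*}
\ip v{g_v}&\ge2\eta\delta U(\tilde v)-9\eta\delta,\\
\ip a{g_a}&\ge-\delta Z(\tilde v)\ip aV-\eta\|u\|^2-2\eta\delta U(\tilde v)-O(h^{19}\tau+h^{23}),\\
\ip u{g_u}&\ge2\eta\|u\|^2-\|u\|\,O(h^{11}+h^7\tau).
\end{align*}
Add these inequalities, complete the square in $\|u\|$, and use $h^{19}\tau\le h^{24}+h^{14}\tau^2$. The result is
\begin{equation}
\label{eq:radial}
\ip xg\ge-\delta Z(\tilde v)\ip aV-9\eta\delta-O(h^{22}+h^{14}\tau^2).
\end{equation}

\subsubsection*{The gap}
We may assume $\G_\delta(x)\le\delta$, since otherwise (ii) holds. Because $h^5\B_n\subseteq\X$, we have $\G_\delta(x)\ge\ip xg+h^5\|g\|$. So \eqref{eq:radial} implies
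\[
\|g\|=O(h^{15}+h^9\tau^2).
\]
In particular $\|g\|=O(h^9)$, and \eqref{eq:gvnorm} gives $\tau=O(h^7)$. Substituting back gives $\|g\|=O(h^{15})$. By \eqref{eq:gu}, $\|u+\nabla_uP\|=O(h^{14})$. Consequently $\|u\|=O(h^{11})$, and for every $j$,
\[
\|h^{-12}u_j+\nabla_uH(X_j)\|=h^{-12}\|u_j+\nabla_{u_j}P\|=O(h^2)<h/10 .
\]
No $X_j$ is undecided, so every $s_j$ is $0$ or $1$. By \eqref{eq:select}, $V=\nu_j$ for some $j$ with $\ip a{\nu_j}<\eta$. Furthermore $Z(\tilde v)\ge1-4\eta$ and $U(\tilde v)\le\sqrt2$, and \eqref{eq:ga} becomes
\[
g_a=-\delta Z(\tilde v)\nu_j+\eta\delta U(\tilde v)\nu_1+O(h^{22}).
\]
Test the gap at $q_j\in\X\cap E$. Using \eqref{eq:radial} and $1-2\eta\le\|q_j\|\le2$,
\begin{align*}
\G_\delta(x)\ge\ip xg-\ip{q_j}{g_a}
&\ge\delta Z(\tilde v)\bigl(\|q_j\|-\ip a{\nu_j}\bigr)-12\eta\delta-O(h^{22})\\
&\ge\delta\bigl[(1-4\eta)(1-3\eta)-12\eta-O(h^2)\bigr]>(1-20\eta)\delta .
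\end{align*}
This proves (ii). \hfill$\square$

\section{Proofs for the Structured Instances}

\subsection{Proof of Corollary~\ref{cor:structured}}
\label{app:structured}

Apply the construction of Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$, and with a Lipschitz constant $L'<L_y$. Choose $L'$ so close to $L_y$ that the resulting bound on the gap still exceeds $(1-\eta)RC\delta$ strictly. Let $y$ denote the random response obtained in this way. It is defined on all of $\R^n$, and its Jacobian is Lipschitz uniformly over all realizations.

(i) Interpolate $y$ linearly on the standard triangulation of a cubic grid. As the mesh tends to zero, the interpolants and their almost-everywhere Jacobians converge uniformly on $\K$, and uniformly over realizations. The same then holds for the Bi-ZOL directions. A fixed fine mesh therefore preserves both assumptions and the bound on the gap. A query to the interpolant costs $n+1$ queries to $y$. This factor is absorbed by halving $c_\eta$ and increasing $n_\eta$.

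(ii) Let $\alpha\coloneqq(L_y-L')/2$. On $\K$, define
\[
\hat y(x)\coloneqq\Bigl(y(x),\ \alpha x,\ \sqrt{S^2+(L_y^2-\alpha^2)\|x\|^2-\|y(x)\|^2}\Bigr),
\qquad
Ax\coloneqq(0,\ L_y^2x/\alpha,\ 0).
\]
For a large constant $S$, the last coordinate of $\hat y$ is $\alpha$-Lipschitz for every realization. Then $\hat y$ is $L_y$-Lipschitz, and $\|\hat y(x)\|^2=S^2+L_y^2\|x\|^2$. For $x,x'\in\K$, expanding the inner product gives
\[
2\ip{Ax-\hat y(x)}{\hat y(x')-\hat y(x)}=\|\hat y(x')-\hat y(x)\|^2-L_y^2\|x'-x\|^2\le0 .
\]
By the variational characterization of projections, $\hat y(x)=\Pi_\Y(Ax)$ on $\K$, where $\Y\coloneqq\conv\hat y(\K)$. Let $\varphi$ ignore the new coordinates. The Bi-ZOL direction is unchanged, and one query to $y$ determines $\hat y$ at the same point. The offset $y_0$ accounts for the translation of $\X$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

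It suffices to take $\eta\le1/100$ and prove that the gap is at least $(1-11\eta)\delta$ with probability at least $1-\eta$. Let $h\coloneqq\min\{h_0,\eta\}$ and $d\coloneqq\lfloor\eta^3n/200\rfloor$. Write $x=(a,v)$ with $a\in\R^{d+2}$. For large $n$, Lemma~\ref{lem:peak} and Proposition~\ref{prop:switch} apply.

On $\R^{d+2}$, define
\[
G(\lambda,u)\coloneqq(1-2s,\ u+\nabla_uH),
\qquad
W\coloneqq\frac{G}{\max\{\|G\|,h/10\}} .
\]
Then $\|W\|\le1$, with equality at every point that is not undecided. The map $W$ has a Lipschitz constant $K_1\ge1$ that depends only on $\eta$. For $z=(\lambda,u)$ with $\|z\|\ge K_0$, we have
\begin{equation}
\label{eq:outward}
\ip z{G(z)}=\lambda(1-2\chi(\lambda))+\|u\|^2\ge0 .
\end{equation}
Indeed, the first term equals $|\lambda|$ unless $0<\lambda<1$, and in that case it is at least $-1$ while $\|u\|^2\ge K_0^2-1$. The map $W$ plays the part of a Lipschitz retraction of the ball onto the sphere, which exists only in infinite dimension \cite{BS1983}.

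Put $\beta\coloneqq K_1\delta/\eta$ and $\mu\coloneqq\eta^2/(K_0K_1)$. Choose $c_\eta$ so that $K_0\beta\le\eta$. Define the response $(y_1,y_2)\in\R^{d+2}\times\R$ and the objective by
\begin{gather*}
y_1(x)\coloneqq\delta Z_0(v/\delta)W(a/\beta),
\qquad
y_2(x)\coloneqq-\eta\ip a{y_1(x)},\\
F(x)\coloneqq\frac\mu2\|a\|^2+\frac1{2\eta}\|v\|^2,
\qquad
\varphi(x,y_1,y_2)\coloneqq F(x)+\ip a{y_1}+\frac{y_2}\eta .
\end{gather*}
By construction, $\tilde\varphi=F$. On $2\B_n\supseteq\K$, the map $y_1$ is $(1+\eta)$-Lipschitz and $y_2$ is $3\eta$-Lipschitz. The upper-level constants are as stated in (i).

With $x'=x+\delta\xi$ and $\xi=(\xi_a,\xi_v)$, the product rule gives
\[
g_\delta(x)=g^0-\E\bigl[(y_1(x'),0)+\delta\,\jac y_1(x')^\top\xi_a\bigr],
\qquad
g^0\coloneqq(\mu a+y_1(x),\ v/\eta).
\]
The expression inside the expectation has norm at most $3\delta$, and it vanishes unless $\|v/\delta+\xi_v\|\le1-\eta$. By Lemma~\ref{lem:peak}, $\|g_\delta(x)-g^0\|\le\eta\delta$. On the unit ball, it follows that
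\[
\G_\delta(x)=\ip x{g_\delta(x)}+\|g_\delta(x)\|\ge\ip x{g^0}+\|g^0\|-2\eta\delta .
\]
By \eqref{eq:outward}, $\ip x{g^0}\ge\ip a{y_1(x)}\ge-K_0\beta\delta\ge-\eta\delta$.

Suppose that $a/\beta$ is not undecided. If $\|v\|\ge\eta\delta$, then $\|g^0\|\ge\delta$. Otherwise $\|y_1(x)\|\ge(1-3\eta)\delta$, and there are two possibilities. If $\|a\|\le K_0\beta$, then $\mu\|a\|\le\eta\delta$. If $\|a\|>K_0\beta$, then $\ip a{y_1(x)}\ge0$. In all cases $\|g^0\|\ge(1-4\eta)\delta$, and hence $\G_\delta(x)\ge(1-7\eta)\delta$.

Now divide both the response and $F$ by $1+4\eta$. This makes the response $1$-Lipschitz, preserves $\tilde\varphi=F$, and leaves a gap of at least $(1-11\eta)\delta$.

Each response query costs one switch query, and the output costs one more. For small $c_\eta$, we have $2^{c_\eta n}+1\le h^{-d/8}$. By Proposition~\ref{prop:switch}(iii), the point $a/\beta$ of the output is undecided with probability at most $h\le\eta$. Averaging over $(H,s)$ completes the proof. \hfill$\square$

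\begin{thebibliography}{99}

\bibitem{BiZOL}
Z.~Jiang and S.~Bolognani, ``Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses,'' arXiv:2609.08021, 2026.

\bibitem{Lin2022}
T.~Lin, Z.~Zheng, and M.~I. Jordan, ``Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Liu2024}
Z.~Liu, C.~Chen, L.~Luo, and B.~K.~H. Low, ``Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization,'' in \emph{Proc. ICML}, 2024, pp. 30842--30872.

\bibitem{HPV1989}
M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, vol.~5, 1989.

\bibitem{ChenTeng2007}
X.~Chen and S.-H. Teng, ``Paths beyond local search: A nearly tight bound for randomized fixed-point computation,'' arXiv:cs/0702088, 2007.

\bibitem{Rubinstein2016}
A.~Rubinstein, ``Settling the complexity of computing approximate two-player Nash equilibria,'' in \emph{Proc. FOCS}, 2016.

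\bibitem{Bernasconi2026}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.

\bibitem{LiWai2024}
Q.~Li and H.-T. Wai, ``Stochastic optimization schemes for performative prediction with nonconvex loss,'' arXiv:2405.17922, 2024.

\bibitem{Anagnostides2026}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan, ``On the computational complexity of performative prediction,'' arXiv:2601.20180, 2026.

\bibitem{KS2022}
G.~Kornowski and O.~Shamir, ``Oracle complexity in nonsmooth nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{HS1966}
P.~Hartman and G.~Stampacchia, ``On some non-linear elliptic differential-functional equations,'' \emph{Acta Math.}, vol.~115, 1966.

\bibitem{Pisier1981}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

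\bibitem{Vavasis1993}
S.~A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol.~3, 1993.

\bibitem{Carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.

\bibitem{BS1983}
Y.~Benyamini and Y.~Sternfeld, ``Spheres in infinite-dimensional normed spaces are Lipschitz contractible,'' \emph{Proc. Amer. Math. Soc.}, vol.~88, 1983.

\end{thebibliography}

\end{document}
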